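# The exact convergence rate of regularized ranking algorithms for an arbitrary Mercer kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares ranking in a reproducing kernel Hilbert space under a general source condition, with no assumption on the input distribution. For every Mercer kernel, every sample size and every confidence level of at least $4/5$, we determine up to constant factors the smallest achievable error in the norm of the space. It is governed by the largest number of eigenvalues that an input distribution can place in an interval $[\lambda,2\lambda)$. The effective dimension, on which earlier bounds rest, does not determine it. Every regularization scheme of sufficient qualification attains this rate after truncation, whereas Lavrentiev regularization may fail to do so. For the Gaussian kernel in dimension $d$ and Hölder smoothness $r$, the exact rate is $\big(m^{-1}(\log m/\log\log m)^{d-1}\big)^{r/(2r+1)}$.

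*Keywords:* Ranking, minimax rate, source condition, effective dimension, Gaussian kernel

## 1. Introduction

A ranking algorithm learns from rated examples how to order new objects, such as documents, products or clinical risks. A common approach fits the differences of the ratings by least squares in a Reproducing Kernel Hilbert Space (RKHS) [1, 2]. This leads to an ill-posed equation, which has to be regularized.

Lavrentiev regularization and spectral cut-off were analyzed in [3] and [4]. Building on [5], Kriukova, Pereverzyev and Tkachenko [6] treated the general regularization scheme. Their main theorem bounds the error in the RKHS norm for an arbitrary input distribution. For $m$ examples and Hölder smoothness $r$ it gives the rate $m^{-r/(2r+2)}$, whatever the kernel.

Faster rates are known in terms of the effective dimension, both for ranking [7, 8] and for regression [9, 10, 11, 12, 13]. The matching lower bounds in this literature require eigenvalues of polynomial or similarly regular decay. They leave open the question raised by the theorem of [6]: once the kernel has been chosen, what is the best accuracy in the RKHS norm that can be guaranteed for all input distributions?

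We answer this question for every Mercer kernel. Let $n_K(\lambda)$ be the largest number of eigenvalues that the operator of the ranking problem can have in $[\lambda,2\lambda)$. For a source condition with index function $\phi$, the minimax error at confidence $1-\delta$ turns out to have the order

$$\sup_\lambda\ \min\left\{\phi(\lambda),\ \sqrt{\frac{n_K(\lambda)+\log(1/\delta)}{m\lambda}}\right\}.$$

The upper bound contains the theorem of [6] and needs weaker hypotheses. For the Gaussian kernel, which is used in all experiments of [6], it improves that theorem by a power of $m$ and the effective dimension bounds by an unbounded logarithmic factor. We also show that, at fixed confidence, no more than a logarithmic gain over the worst-case effective dimension bound is possible for any kernel.

Section 2 fixes the setting and recalls the known estimates. The upper and lower bounds are proved in Section 3. Section 4 evaluates them for particular kernels and gives a parameter choice that does not require $n_K$.

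## 2. Problem Setting and Previous Work

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[0,M]$, where $X$ is a compact metric space. We write $\rho_X$ for the marginal distribution and $f_\rho(x)=\int y\,d\rho(y|x)$. The ranking risk

$$\mathcal E(f)=\iint\big(y-y'-(f(x)-f(x'))\big)^2d\rho(x,y)\,d\rho(x',y')$$

is minimized by the functions $f_\rho+c$, $c\in\mathbb R$.

Let $K$ be a Mercer kernel on $X$, that is, a continuous positive semidefinite one. Its RKHS $\mathcal H_K$ has the norm $\|\cdot\|$. Put

$$K_x=K(x,\cdot),\qquad \kappa=\max_x\|K_x\|,\qquad a=\tfrac14\max_{x,x'}\|K_x-K_{x'}\|^2.$$

We assume $a>0$, since otherwise $\mathcal H_K$ contains only constants. For a Borel probability measure $\nu$ on $X$ define

$$\bar K_\nu=\int K_x\,d\nu,\qquad T_\nu=\int K_x\otimes K_x\,d\nu,\qquad L_\nu=T_\nu-\bar K_\nu\otimes\bar K_\nu .$$

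Then $\langle L_\nu f,f\rangle$ is the variance of $f$ under $\nu$. Hence $0\le L_\nu\le aI$ and $\operatorname{tr}L_\nu\le\kappa^2$. Eigenvalues are denoted by $\mu_1\ge\mu_2\ge\dots$ and are counted with multiplicity.

The operator of the ranking problem is $L=L_{\rho_X}$. Let $S_{\mathbf x}f=(f(x_i))_{i=1}^m$, $\mathbf y=(y_i)_{i=1}^m$ and $D=m\mathbf I-\mathbf 1\mathbf 1^T$. The algorithms of [6] are

$$f_{\mathbf z}^\lambda=g_\lambda(L_{\mathbf x})\frac1{m^2}S_{\mathbf x}^*D\mathbf y,\qquad L_{\mathbf x}=\frac1{m^2}S_{\mathbf x}^*DS_{\mathbf x}.$$

Observe that $L_{\mathbf x}=L_\nu$ for the empirical measure $\nu$ of the inputs. The family $\{g_\lambda\}$ is a regularization with qualification at least $p>0$. This means that, with $r_\lambda(t)=1-tg_\lambda(t)$,

$$|r_\lambda(t)|\le\gamma_0,\qquad |g_\lambda(t)|\le\gamma_{-1}/\lambda,\qquad t^p|r_\lambda(t)|\le\gamma_p\lambda^p,\qquad 0<t\le a.\tag{1}$$

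Examples are Lavrentiev regularization, $g_\lambda(t)=(t+\lambda)^{-1}$, and spectral cut-off, $g_\lambda(t)=t^{-1}1_{\{t\ge\lambda\}}$.

An index function is a continuous non-decreasing function $\phi$ on $[0,\infty)$ that vanishes exactly at $0$. It is covered by $p$ if $t^p/\phi(t)$ is non-decreasing. We denote by $\mathcal P_{\phi,R}$ the class of all $\rho$, with arbitrary marginal, such that for some constant $c$

$$f_\rho=f^\dagger+c\quad\rho_X\text{-a.e.},\qquad f^\dagger=\phi(L)u,\quad\|u\|\le R.\tag{2}$$

The function $f^\dagger$ is unique, because it is orthogonal to $\ker L$, which consists of the functions that are constant almost everywhere.

The source condition of [6] is (2) with $c=0$, so all our upper bounds apply to it. Our lower bounds use the free constant, which the ranking risk ignores. Without it the class can be trivial. For example, let $X$ be finite and $K$ the identity matrix. Then the values of $f^\dagger$ on the support of $\rho_X$ sum to zero, and $f^\dagger=f_\rho\ge0$ forces $f^\dagger=0$.

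The minimax error $e_m(\delta)$ is the infimum of all $e$ for which some estimator $f_{\mathbf z}$ satisfies $\|f_{\mathbf z}-f^\dagger\|\le e$ with confidence $1-\delta$ for every $\rho\in\mathcal P_{\phi,R}$.

Put $c_\delta=\max\{\log(2/\delta),1\}$. In [6, Theorem 5], $\phi$ is covered by $p$ and is a product of an operator monotone function and a Lipschitz function. For $26\kappa^2c_\delta/\sqrt m\le\lambda\le1$, the conclusion is that with confidence $1-\delta$

$$\|f_{\mathbf z}^\lambda-f_\rho\|\lesssim\phi(\lambda)+\frac{c_\delta}{\lambda\sqrt m}.\tag{3}$$

Guo, Hu and Shi [8] proved minimax rates for these algorithms under capacity assumptions. For regression, Gupta and Sivananthan [13] removed the product structure of $\phi$. For $m\lambda\gtrsim c_\delta^2\mathcal N(\lambda)$ they obtained the error bound

$$\phi(\lambda)+c_\delta\left(\sqrt{\frac{\mathcal N(\lambda)}{m\lambda}}+\frac1{m\lambda}\right),\tag{4}$$

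where $\mathcal N$ is the effective dimension of the marginal. Blanchard and Mücke [12] showed that bounds of this type are optimal for a fixed marginal with regular ratios $\mu_{2j}/\mu_j$. Their condition excludes exponential decay.

When the marginal is arbitrary, the quantity that corresponds to $\mathcal N$ is

$$\mathcal N_K(\lambda)=\sup_\nu\operatorname{tr}\big(L_\nu(L_\nu+\lambda I)^{-1}\big).$$

Using $T_\nu$ instead of $L_\nu$ changes it by at most one. Worst-case eigenvalues and maximal effective dimensions are studied in [14, 15].

## 3. Exact rates for ranking algorithms based on the general regularization scheme

We measure the capacity of the kernel by

$$n_K(\lambda)=\sup_\nu\#\{j:\lambda\le\mu_j(L_\nu)<2\lambda\},\qquad s_K(\lambda)=\sup_\nu\frac1\lambda\sum_{\mu_j(L_\nu)<\lambda}\mu_j(L_\nu).$$

Both are at most $\min\{\kappa^2/\lambda,\,2\mathcal N_K(\lambda)\}$.

For a known operator, it is classical that the variance of spectral cut-off is a sum of inverse eigenvalues, often dominated by its last terms [16]. Lemma 3 below bounds such sums by $n_K$ for all measures at once. It therefore applies to $L_{\mathbf x}$ for every sample, and the spectra of $L_{\mathbf x}$ and $L$ never have to be compared.

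A regularization is called *truncated* if $g_\lambda(t)=0$ for $t<\lambda$. Spectral cut-off is truncated. Any regularization can be truncated by multiplying it by $1_{\{t\ge\lambda\}}$. Then (1) still holds, with $\gamma_0,\gamma_p$ replaced by $\max\{1,\gamma_0\},\max\{1,\gamma_p\}$.

In this section $C$ denotes constants that depend only on $p,\gamma_0,\gamma_{-1},\gamma_p$. For a random vector $\zeta$ we write $[\zeta]_q=(\mathbb E\|\zeta\|^q)^{1/q}$. We use two known inequalities.

**Proposition 1** ([17], Lemma 2). *Let $\zeta_1,\dots,\zeta_m$ be independent and identically distributed in a separable Hilbert space, with $\|\zeta_i\|\le H$ and $\mathbb E\|\zeta_i\|^2\le\sigma^2$. Then, with confidence $1-\delta$,*

$$\Big\|\frac1m\sum_i\zeta_i-\mathbb E\zeta_1\Big\|\le\frac{2H\log(2/\delta)}m+\sqrt{\frac{2\sigma^2\log(2/\delta)}m}.$$

Integrating this tail bound gives $[\frac1m\sum_i\zeta_i-\mathbb E\zeta_1]_q\le C(\sigma\sqrt{q/m}+Hq/m)$ for all $q\ge1$.

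**Proposition 2** ([18]). *Let $\xi\in\mathbb R^m$ satisfy $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$, and let $B$ be a linear map from $\mathbb R^m$ to a Hilbert space. Then for $t>0$, with probability at least $1-e^{-t}$,*

$$\|B\xi\|\le\sigma\big(\sqrt{\operatorname{tr}BB^*}+\sqrt{2t\|BB^*\|}\big).$$

We also use eigenvalue interlacing. Adding a positive operator of rank one changes the number of eigenvalues in any interval bounded away from zero by at most one. In particular, such counts for $L_\nu$ and $T_\nu$ differ by at most one.

**Lemma 3.** *We have $n_K(\lambda)\ge1$ for $0<\lambda\le a$, and $n_K(t)\le n_K(\lambda)+1$ for $t\ge\lambda>0$. Moreover, for every $\nu$ and $\lambda>0$,*

$$\sum_{\mu_j(L_\nu)\ge\lambda}\frac1{\mu_j(L_\nu)}\le\frac{3n_K(\lambda)}\lambda.\tag{5}$$

*Proof.* A measure with masses $\theta$ and $1-\theta$ at $x$ and $x'$ has $L_\nu=\theta(1-\theta)(K_x-K_{x'})\otimes(K_x-K_{x'})$. Its eigenvalue can take any value in $(0,a]$, which proves the first claim.

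Next let $L_\nu$ have $n_K(t)$ eigenvalues in $[t,2t)$, and put $\theta=\lambda/t$. Let $\nu'$ be $\theta\nu$ plus a mass $1-\theta$ at some point $x_0$. Then

$$L_{\nu'}=\theta L_\nu+\theta(1-\theta)(\bar K_\nu-K_{x_0})\otimes(\bar K_\nu-K_{x_0}).$$

By interlacing, $L_{\nu'}$ has at least $n_K(t)-1$ eigenvalues in $[\lambda,2\lambda)$.

The sum in (5) is empty for $\lambda>a$. For $\lambda\le a$, splitting it over the intervals $[2^k\lambda,2^{k+1}\lambda)$ bounds it by

$$\frac{n_K(\lambda)}\lambda+\sum_{k\ge1}\frac{n_K(\lambda)+1}{2^k\lambda}\le\frac{3n_K(\lambda)}\lambda.\qquad\square$$

As in [13], we control the residual through a power of the resolvent. The estimate in [13] contains the effective dimension, which is too large for our purpose. We avoid it by working with one fixed vector.

**Lemma 4.** *For $f\in\mathcal H_K$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta/2$,*

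$$\|(I+L_{\mathbf x}/\lambda)^{-p}f-(I+L/\lambda)^{-p}f\|\le C\kappa\|f\|\sqrt{\frac{c_\delta}{m\lambda}}.$$

*Proof.* Put $\psi_i=K_{x_i}-\bar K_{\rho_X}$ and $\bar\psi=\frac1m\sum_i\psi_i$. These vectors have norm at most $2\kappa$. For a fixed $v\in\mathcal H_K$,

$$(L_{\mathbf x}-L)v=\Big(\frac1m\sum_i\langle\psi_i,v\rangle\psi_i-Lv\Big)-\langle\bar\psi,v\rangle\bar\psi.$$

Apply Proposition 1 to the vectors $\langle\psi_i,v\rangle\psi_i$ and to the centered scalars $2\kappa\langle\psi_i,v\rangle$. In both cases we may take $H=4\kappa^2\|v\|$ and $\sigma=2\kappa\|L^{1/2}v\|$. Thus

$$[(L_{\mathbf x}-L)v]_q\le C\Big(\kappa\sqrt{\frac qm}\,\|L^{1/2}v\|+\frac{\kappa^2q}m\|v\|\Big).\tag{6}$$

Duhamel's formula gives

$$\Delta_t:=e^{-tL_{\mathbf x}}f-e^{-tL}f=\int_0^te^{-(t-s)L_{\mathbf x}}(L-L_{\mathbf x})e^{-sL}f\,ds.$$

The first factor under the integral is a contraction, and $e^{-sL}f$ is not random. Moreover,

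$$\int_0^t\|L^{1/2}e^{-sL}f\|\,ds\le\Big(t\int_0^\infty\langle Le^{-2sL}f,f\rangle\,ds\Big)^{1/2}\le\sqrt{t/2}\,\|f\|.$$

Minkowski's inequality and (6) now yield $[\Delta_t]_q\le C\|f\|(\sqrt h+h)$, where $h=\kappa^2qt/m$. Since also $\|\Delta_t\|\le2\|f\|$, we get $[\Delta_t]_q\le C\|f\|\sqrt h$ for all $t$.

The difference in the lemma is the average of $\Delta_t$ with respect to the probability density $\lambda^pt^{p-1}e^{-\lambda t}/\Gamma(p)$, whose mean is $p/\lambda$. By the inequalities of Minkowski and Jensen, its $[\cdot]_q$-norm is at most $C\kappa\|f\|\sqrt{pq/(m\lambda)}$. Markov's inequality with $q=c_\delta$ completes the proof, because $e^{-c_\delta}\le\delta/2$. □

From now on let $b=1+\kappa R\phi(a)/M$, so that $M+\kappa\|f^\dagger\|\le bM$ on $\mathcal P_{\phi,R}$.

**Theorem 5.** *Let $\rho\in\mathcal P_{\phi,R}$, and let $\{g_\lambda\}$ satisfy (1) with $p$ covering $\phi$. For all $m\ge1$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,*

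$$\|f_{\mathbf z}^\lambda-f^\dagger\|\le C\left(R\phi(\lambda)+M\sqrt{\frac{n_K(\lambda)+s_K(\lambda)+b^2c_\delta}{m\lambda}}\right).\tag{7}$$

*If the regularization is truncated, then (7) holds without the term $s_K(\lambda)$.*

*Proof.* Put $\xi_i=y_i-f_\rho(x_i)$. Since $D\mathbf 1=0$, almost surely

$$f_{\mathbf z}^\lambda-f^\dagger=-r_\lambda(L_{\mathbf x})f^\dagger+B\xi,\qquad B=\frac1{m^2}g_\lambda(L_{\mathbf x})S_{\mathbf x}^*D.\tag{8}$$

By (1), $|r_\lambda(t)|\le C(1+t/\lambda)^{-p}$ on $[0,a]$. Hence

$$\|r_\lambda(L_{\mathbf x})f^\dagger\|\le C\|(I+L_{\mathbf x}/\lambda)^{-p}f^\dagger\|.\tag{9}$$

Since $p$ covers $\phi$, we have $\phi(t)\le\phi(\lambda)\max\{1,t/\lambda\}^p$, and so $\|(I+L/\lambda)^{-p}f^\dagger\|\le R\phi(\lambda)$. By Lemma 4, with confidence $1-\delta/2$,

$$\|(I+L_{\mathbf x}/\lambda)^{-p}f^\dagger\|\le R\phi(\lambda)+CbM\sqrt{\frac{c_\delta}{m\lambda}}.\tag{10}$$

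We turn to the second term of (8). From $D^2=mD$ we get $BB^*=\frac1mL_{\mathbf x}g_\lambda^2(L_{\mathbf x})$. Condition (1) implies

$$tg_\lambda^2(t)\le C\min\{1/t,\ t/\lambda^2\}\le C/\lambda.$$

Given the inputs, the $\xi_i$ are independent and centered, and each takes values in an interval of length $M$. By Hoeffding's lemma, Proposition 2 applies with $\sigma=M/2$. Writing $\hat\mu_j=\mu_j(L_{\mathbf x})$, we obtain with conditional probability at least $1-\delta/2$

$$\|B\xi\|^2\le\frac{CM^2}m\Big(\sum_{\hat\mu_j\ge\lambda}\frac1{\hat\mu_j}+\sum_{\hat\mu_j<\lambda}\frac{\hat\mu_j}{\lambda^2}+\frac{c_\delta}\lambda\Big).\tag{11}$$

By (5), applied to the empirical measure, the first sum is at most $3n_K(\lambda)/\lambda$. The second sum is at most $s_K(\lambda)/\lambda$, and it is absent for a truncated regularization. Combining (8)–(11) proves the theorem. □

**Remark 1.** Since $n_K+s_K\le2\kappa^2/\lambda$, estimate (7) implies (3), without operator monotonicity and without a lower bound on $\lambda$. Since $n_K+s_K\le4\mathcal N_K$, it also implies the ranking analogue of (4) with $\mathcal N_K$. In (7) the confidence term is added to the capacity instead of multiplying it.

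The next theorem shows that no estimator does better than the truncated schemes. Define

$$\varepsilon_m(\delta)=\sup_{0<\lambda\le a}\min\left\{R\phi(\lambda),\ M\sqrt{\frac{n_K(\lambda)+c_\delta}{m\lambda}}\right\}.\tag{12}$$

**Theorem 6.** *Let $\phi$ be any index function, $m\ge1$ and $0<\delta\le1/5$. For every estimator $f_{\mathbf z}$ there is $\rho\in\mathcal P_{\phi,R}$ such that $\|f_{\mathbf z}-f^\dagger\|\ge\varepsilon_m(\delta)/(64b)$ with probability greater than $\delta$.*

*Proof.* We use the standard reduction to testing [19]. Choose $\lambda$ for which the minimum in (12) is at least $\varepsilon_m(\delta)/\sqrt2$. Put $n=n_K(\lambda)$, $k=\max\{n,c_\delta\}$ and $\tau=\varepsilon_m(\delta)/(16b)$. Then

$$\tau\le R\phi(\lambda),\qquad\tau\le\frac M{16\kappa},\qquad\tau^2\le\frac{M^2k}{64m\lambda}.$$

Take $\nu$ such that $L_\nu$ has $n$ eigenvalues in $[\lambda,2\lambda)$. Let $V$ be the closed ball of radius $\tau$ in the span of their eigenvectors. For $f\in V$ put $h_f=(f-\int f\,d\nu)/M$. Then

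$$|h_f|\le\frac18,\qquad\int h_f^2\,d\nu\le\frac{2\lambda\tau^2}{M^2}\le\frac k{32m}.$$

Let $\rho_f$ have the marginal $\nu$, and let $y=M$ with conditional probability $\frac12+h_f(x)$ and $y=0$ otherwise. Then $\rho_f\in\mathcal P_{\phi,R}$ with $f^\dagger=f$. The laws $P_f$ of the sample satisfy

$$\int\Big(\frac{dP_f}{dP_0}\Big)^2dP_0=\Big(1+4\int h_f^2\,d\nu\Big)^m,\qquad\int\Big(\frac{dP_0}{dP_f}\Big)^2dP_f=\Big(\int\frac{d\nu}{1-4h_f^2}\Big)^m.$$

Both expressions are at most $e^{k/6}$. By the Cauchy–Schwarz inequality, every event $A$ satisfies

$$P_f(A)^2\le e^{k/6}P_0(A),\qquad P_0(A)^2\le e^{k/6}P_f(A).\tag{13}$$

Let $A_f=\{\|f_{\mathbf z}-f\|<\tau/4\}$. We have to find $f\in V$ with $P_f(A_f)<1-\delta$.

Suppose first that $k=n$. By comparison of volumes, $V$ contains $2^n$ points at mutual distances greater than $\tau/2$. Their events $A_f$ are disjoint, so one of them has $P_0(A_f)\le2^{-n}$. Then (13) gives $P_f(A_f)\le(e^{1/6}/2)^{n/2}<4/5$.

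Otherwise $k=\log(2/\delta)$. Take $f\in V$ with $\|f\|=\tau$, so that $A_0$ and $A_f$ are disjoint. If both $P_0(A_0)$ and $P_f(A_f)$ were at least $1-\delta$, then (13) would give $(1-\delta)^2\le\delta(2/\delta)^{1/6}$. This is false for $\delta\le1/5$. □

The two theorems together give the exact rate and an a priori parameter choice.

**Corollary 7.** *Let $K$ be any Mercer kernel with $a>0$, and let $p$ cover $\phi$. For all $m\ge1$ and $0<\delta\le1/5$,*

$$\frac{\varepsilon_m(\delta)}{64b}\le e_m(\delta)\le Cb\,\varepsilon_m(\delta).\tag{14}$$

*If $2\varepsilon_m(\delta)\le R\phi(a)$, the upper bound is attained by every truncated regularization satisfying (1), with $\lambda_m\in(0,a]$ chosen so that $R\phi(\lambda_m)=2\varepsilon_m(\delta)$. Otherwise it is attained by the zero function. If $s_K/n_K$ is bounded on $(0,a]$, the same order is attained without truncation.*

*Proof.* The lower bound is Theorem 6. At $\lambda_m$ the first entry of the minimum in (12) exceeds $\varepsilon_m(\delta)$, so the second is at most $\varepsilon_m(\delta)$. Theorem 5 then gives the upper bound. In the remaining case $\|f^\dagger\|\le R\phi(a)<2\varepsilon_m(\delta)$. □

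**Remark 2.** For spectral cut-off, Theorem 5 holds for *every* index function if $\phi(\lambda)$ is replaced by $\phi(2\lambda)$. Indeed, put $v_j=L^{-j}1_{[2\lambda,\infty)}(L)f^\dagger$. Then $\|f^\dagger-v_0\|\le R\phi(2\lambda)$ and $\|r_\lambda(L_{\mathbf x})L_{\mathbf x}^j\|\le\lambda^j$. Telescoping gives

$$r_\lambda(L_{\mathbf x})v_0=\sum_{j\ge1}r_\lambda(L_{\mathbf x})L_{\mathbf x}^{j-1}(L-L_{\mathbf x})v_j.$$

By (6), the $j$-th term has $[\cdot]_q$-norm at most $C2^{-j}\|f^\dagger\|(\sqrt h+h)$ with $h=\kappa^2q/(m\lambda)$. Since the sum has norm at most $\|f^\dagger\|$, we conclude as in Lemma 4.

Using the parameter $\lambda_m/2$, we see that $e_m(\delta)\asymp\varepsilon_m(\delta)$ for all index functions, including $e^{-1/t}$, whenever $n_K(\lambda/2)/n_K(\lambda)$ is bounded on $(0,a]$. This applies to the Sobolev and Gaussian kernels below.

## 4. Illustrations

In Sections 4.1–4.3 the rates refer to $\phi(t)=t^r$ and $\delta\le1/5$. Constants may depend on $X,K,r,R,M$.

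### 4.1. Academic example

We first show that truncation cannot be dropped from Corollary 7. The example is assembled from the following matrices.

**Lemma 8.** *Let $q\ge2$ and $N=2^q$. There are a positive definite $N\times N$ matrix $G$ and a number $t>0$ such that:*

1. *$t$ is an eigenvalue of $G/N$ of multiplicity $q$;*
2. *for every diagonal $W\ge0$ with $\operatorname{tr}W\le1$ and every $\lambda\ge5t$, the matrix $W^{1/2}GW^{1/2}$ has at most one eigenvalue in $[\lambda,2\lambda)$.*

*Proof.* By Khintchine's inequality, $|v|_1^2\ge N|v|_2^2/3$ on the span of the $q$ Rademacher vectors in $\mathbb R^N$. Orthogonal matrices with no vanishing minor are dense in $O(N)$, since each minor is analytic and not identically zero on either component. So there is such a matrix $U$ whose last $q$ columns span a space $E$ on which $|v|_1^2\ge N|v|_2^2/4$. For $0<\eta<1$ put

$$\vartheta_j=\eta^{\min\{j,N-q+1\}},\qquad G=U\operatorname{diag}(\vartheta_j)U^T,\qquad t=\vartheta_N/N.$$

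The first assertion is clear.

Let $W$ have positive diagonal entries $w_i$, with decreasing rearrangement $w_{(i)}$, and let $\mu_j=\mu_j(W^{1/2}GW^{1/2})$. By the Cauchy–Binet formula, the $k$-th elementary symmetric function of the $\mu_j$ equals

$$\sum_{|S|=|J|=k}(\det U_{S,J})^2\prod_{i\in S}w_i\prod_{j\in J}\vartheta_j.$$

Hence $\mu_1\cdots\mu_k\asymp\prod_{j\le k}w_{(j)}\vartheta_j$, and so $\mu_k\asymp w_{(k)}\vartheta_k$, with constants depending only on $U$. We can therefore fix $\eta$ so small that $\mu_{k+1}\le\mu_k/2$ for all $k\le N-q$ and all such $W$.

The min-max principle on $W^{-1/2}E$ gives

$$\mu_{N-q+1}\le\max_{0\ne v\in E}\frac{\vartheta_N|v|_2^2}{\sum_iv_i^2/w_i}\le\max_{0\ne v\in E}\frac{\vartheta_N|v|_2^2}{|v|_1^2}\le4t.$$

Both eigenvalue inequalities extend to singular $W$ by continuity, and they imply the second assertion. □

**Proposition 9.** *There is a Mercer kernel with the following property. For fixed $0<r\le1$ and $\delta\le1/5$, and for any deterministic sequence of regularization parameters, the worst-case error of Lavrentiev regularization over $\mathcal P_{\phi,R}$ at confidence $1-\delta$ is not $O(e_m(\delta))$.*

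*Proof.* Define recursively $Q_i=2+\sum_{j<i}N_j$, $q_i=iQ_i$ and $N_i=2^{q_i}$. Take $G_i,t_i$ from Lemma 8, rescaled so that $\|G_i\|\le\min\{t_{i-1},1/(40N_i^2)\}$, where $t_0=1$. Realize the $G_i$ as Gram matrices of mutually orthogonal blocks of vectors in $\ell_2$. These vectors and the origin form a compact set $X$. Let $K$ be the inner product.

Each $T_\nu$ is block diagonal. Its $j$-th block has the eigenvalues of $W_j^{1/2}G_jW_j^{1/2}$, where $W_j$ contains the masses of $\nu$ on that block. The blocks with $j>i$ have norm at most $t_i$. Hence $n_K(5t_i)\le Q_i$. For $m=\lceil Q_it_i^{-2r-1}\rceil$, Theorem 5 for spectral cut-off gives $e_m(\delta)=O(t_i^r)$.

Now consider Lavrentiev regularization for this $m$, with parameter $\lambda$ and large $i$. Put $\lambda_*=i^{1/4}t_i$, which tends to zero.

Suppose that $\lambda\le\lambda_*$. Let $\rho_X$ be uniform on the $i$-th block, and let $y$ be uniform on $\{0,M\}$ and independent of $x$. Then $f^\dagger=0$. Since $m\ge40N_i^2$, Chebyshev's inequality shows that all empirical masses lie in $[1/(2N_i),2/N_i]$ with probability at least $0.9$. On this event $L_{\mathbf x}$ has at least $q_i-1$ eigenvalues in $[t_i/2,2t_i]$, and so

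$$\mathbb E\big(\|f_{\mathbf z}^\lambda\|^2\,\big|\,\mathbf x\big)=\frac{M^2}{4m}\sum_j\frac{\hat\mu_j}{(\hat\mu_j+\lambda)^2}\gtrsim\frac{q_it_i}{m\lambda_*^2}\gtrsim i^{1/2}t_i^{2r}.$$

Given $\mathbf x$, the function $f_{\mathbf z}^\lambda$ is a Rademacher sum, so the fourth moment of its norm is at most three times the squared second moment. By the Paley–Zygmund inequality, $\|f_{\mathbf z}^\lambda\|^2$ exceeds a tenth of its conditional mean with conditional probability at least $0.27$. Thus the error is $\gtrsim i^{1/4}t_i^r$ with probability at least $0.243$.

Suppose that $\lambda>\lambda_*$. Take a two-point marginal with $L=\lambda_*v\otimes v$, $\|v\|=1$. Put $f^\dagger=R\lambda_*^rv$ and $y=M/2+f^\dagger(x)$, which lies in $[0,M]$ for large $i$. Then $L_{\mathbf x}=\hat\mu\,v\otimes v$ with $\mathbb E\hat\mu\le\lambda_*$. With probability at least $1/2$ we have $\hat\mu\le2\lambda$, and the error is

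$$\frac{\lambda}{\lambda+\hat\mu}\|f^\dagger\|\ge\frac R3\,i^{r/4}t_i^r.$$

In both cases the error is $\gtrsim i^{r/4}t_i^r$ with probability greater than $\delta$. □

### 4.2. Effective dimension and kernels of finite smoothness

Let

$$w_n=\inf_{\dim V\le n}\ \max_{x\in X}\operatorname{dist}(K_x,V)$$

be the Kolmogorov widths of the set $\{K_x\}$ in $\mathcal H_K$. Splitting the trace in the definition of $\mathcal N_K$ over $V$ and $V^\perp$ gives

$$\mathcal N_K(\lambda)\le\min_n\,(n+w_n^2/\lambda).\tag{15}$$

The next auxiliary statement compares $n_K$ with these familiar quantities. Its first step is a variant of the determinant argument by which Takhanov [14] relates widths to worst-case eigenvalues.

**Proposition 10.** *For $0<\lambda\le a$ we have $\mathcal N_K(\lambda)\le36\,n_K(\lambda)\log_2(2a/\lambda)$. If $w_n\asymp n^{-\beta}$ with $\beta>0$, then $n_K(\lambda)\asymp\mathcal N_K(\lambda)\asymp\lambda^{-1/(2\beta+1)}$ on $(0,a]$.*

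*Proof.* Put $F(\lambda)=\sup_\nu\#\{j:\mu_j(L_\nu)\ge\lambda\}\ge1$ and $n=2F(\lambda)+4$. We claim that $w_{n-1}^2<2n\lambda$.

We may assume $w_{n-1}>0$. Choose $n$ points that maximize the determinant of their Gram matrix $G$. Each of the corresponding vectors is a farthest point of $\{K_x\}$ from the span of the others. Hence $(G^{-1})_{ii}\le w_{n-1}^{-2}$, and at least $n/2$ eigenvalues of $G$ are at least $w_{n-1}^2/2$. For the uniform measure on these points, $L_\nu$ then has $n/2-1>F(\lambda)$ eigenvalues that are at least $w_{n-1}^2/(2n)$. This proves the claim.

Consequently,

$$F(\lambda)/2\le\mathcal N_K(\lambda)\le\min_k\,(k+w_k^2/\lambda)\le3n\le18F(\lambda).$$

By Lemma 3, $F(\lambda)\le2j\,n_K(\lambda)+F(2^j\lambda)$ for every $j\ge1$. For $j=\lfloor\log_2(2a/\lambda)\rfloor$ the last term vanishes, which gives the first assertion.

If $w_n\asymp n^{-\beta}$, then $F(\lambda)\asymp\lambda^{-1/(2\beta+1)}$. A fixed large $j$ then ensures $F(2^j\lambda)\le F(\lambda)/2$, which gives the second assertion. □

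Thus, at fixed confidence, untruncated schemes and effective dimension bounds lose at most a logarithmic factor.

Suppose that $\mathcal H_K$ is the Sobolev space $H^\sigma([0,1]^d)$ with $\sigma>d/2$. Then $w_n$ is the Gelfand width of its unit ball in the uniform norm, and $w_n\asymp n^{1/2-\sigma/d}$ [20]. With $\theta=d/(2\sigma)$, Corollary 7 gives, for $c_\delta\le m$,

$$e_m(\delta)\asymp m^{-\frac r{2r+1+\theta}}+\Big(\frac{c_\delta}m\Big)^{\frac r{2r+1}}.$$

No truncation is needed here. The first term is the known capacity dependent rate. The formula shows that it persists exactly as long as $c_\delta=O(m^{\theta/(2r+1+\theta)})$. At the end of this range, (4) loses a power of $m$.

### 4.3. Application to the Gaussian kernel

For the Gaussian kernel, $n_K$ and $\mathcal N_K$ have different orders. Put $\ell(\lambda)=\log(1/\lambda)/\log\log(1/\lambda)$. The new part of the next theorem concerns $n_K$ and $s_K$. The order of $\mathcal N_K$ is included for comparison; see also [15].

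**Theorem 11.** *Let $X\subset\mathbb R^d$ be compact with non-empty interior, and let $K(x,x')=\exp(-|x-x'|^2/\gamma)$. As $\lambda\to0$,*

$$n_K(\lambda)\asymp\ell(\lambda)^{d-1},\qquad s_K(\lambda)\lesssim\ell(\lambda)^{d-1},\qquad\mathcal N_K(\lambda)\asymp\ell(\lambda)^d.$$

*Consequently, for $\phi(t)=t^r$, large $m$, $\delta\le1/5$ and $c_\delta\le m$,*

$$e_m(\delta)\asymp\left(\frac{(\log m/\log\log m)^{d-1}+c_\delta}m\right)^{\frac r{2r+1}}.\tag{16}$$

*This order is attained by every regularization with qualification $p\ge r$.*

*Proof.* After a translation and a dilation, $\gamma=2$, the origin is interior to $X$, and $|x|\le\varrho$ on $X$. The functions

$$e_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,$$

form an orthonormal basis of the Gaussian RKHS both on $X$ and on $\mathbb R^d$ [21, Section 4.4]. We identify these two spaces.

*Upper estimates.* Let $V_k=\operatorname{span}\{e_\alpha:|\alpha|<k\}$. For $x\in X$,

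$$\operatorname{dist}(K_x,V_k)^2=e^{-|x|^2}\sum_{j\ge k}\frac{|x|^{2j}}{j!}\le\frac{\varrho^{2k}}{k!}.$$

Choose $k=O(\ell(\lambda))$ such that the right-hand side is at most $\lambda/16$. Then (15) gives $\mathcal N_K(\lambda)=O(k^d)$.

Fix $\nu$ and let $J:\mathcal H_K\to L_2(\nu)$ be the canonical map, so that $T_\nu=J^*J$. Let $\Phi(t)$ and $\Phi_j(t)$ count the singular values greater than $t$ of $J$ and of $J|_{V_j}$, respectively. For $j\ge k$, the restriction of $J$ to $V_j^\perp$ has norm at most $\sqrt\lambda/4$. Therefore

$$\Phi(t+\sqrt\lambda/4)\le\Phi_j(t)\le\Phi(t),\qquad j\ge k.\tag{17}$$

Fix an integer $l$ with $\sqrt{l!}\ge4\varrho^l$. Let $A$ be multiplication by $(x^{(1)}/\varrho)^l$, where $x^{(1)}$ is the first coordinate. This operator maps $V_k$ into $V_{k+l}$, and

$$Ae_\alpha=\varrho^{-l}\sqrt{(\alpha_1+l)!/\alpha_1!}\;e_{\alpha+(l,0,\dots,0)}.$$

Hence $\|Af\|\ge4\|f\|$, while $|Af|\le|f|$ at every point of $X$.

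There is a subspace of $V_k$ of dimension $\dim V_k-\Phi_k(2\sqrt\lambda)$ on which $\|Jf\|\le2\sqrt\lambda\|f\|$. Its image under $A$ has the same dimension, and $\|Jf\|\le\frac12\sqrt\lambda\|f\|$ on this image. The min-max principle and (17) give

$$\Phi(\tfrac34\sqrt\lambda)\le\Phi_{k+l}(\tfrac12\sqrt\lambda)\le\dim V_{k+l}-\dim V_k+\Phi(2\sqrt\lambda).$$

So $T_\nu$ has at most $\dim V_{k+l}-\dim V_k=O(k^{d-1})$ eigenvalues in $[\lambda,2\lambda)$, uniformly in $\nu$. This proves $n_K(\lambda)\lesssim\ell(\lambda)^{d-1}$.

Since $\ell(2^{-j}\lambda)\le(1+j)\ell(\lambda)$ for small $\lambda$, we also get

$$s_K(\lambda)\le\sum_{j\ge1}2^{1-j}n_K(2^{-j}\lambda)\lesssim\ell(\lambda)^{d-1}.$$

*Lower estimates.* Now put $k=\lfloor\ell(\lambda)/4\rfloor$. Let $\nu_0$ be the centered normal distribution on $\mathbb R^d$ with covariance $k^{-2}\mathbf I$. By Mehler's formula [22, Section 4.3.1], the eigenvalues of $T_{\nu_0}$ are

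$$(1-\omega)^d\omega^{|\alpha|},\quad\alpha\in\mathbb N_0^d,\qquad\text{where }\ \omega=\frac{\sqrt{1+4k^{-2}}-1}{\sqrt{1+4k^{-2}}+1}\sim k^{-2}.$$

The eigenvalue $t=(1-\omega)^d\omega^k$ has multiplicity $\binom{k+d-1}{d-1}$. For small $\lambda$ it satisfies $t\ge k^{-3k}\ge\lambda^{3/4}\ge2\lambda$.

Obtain $\nu$ from $\nu_0$ by moving the mass outside $X$ to the origin. Then, for some $c>0$,

$$\|T_\nu-T_{\nu_0}\|\le2\nu_0(\mathbb R^d\setminus X)=O(e^{-ck^2})=o(t).$$

By Weyl's inequality, $T_\nu$ has at least $\binom{k+d-1}{d-1}$ eigenvalues in $[3t/4,3t/2)$, and at least $\binom{k+d}d$ eigenvalues above $\lambda$. Interlacing and Lemma 3 yield

$$n_K(\lambda)\ge\max\Big\{1,\binom{k+d-1}{d-1}-2\Big\},\qquad2\mathcal N_K(\lambda)\ge\binom{k+d}d-1.$$

These are the required lower estimates. Inserting the order of $n_K$ into (12) and applying Corollary 7 gives (16) and the last assertion. □

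The use of a multiplication operator to compare singular values is similar in spirit to the displacement method for structured matrices [23].

At fixed confidence, (3) gives $m^{-r/(2r+2)}$ and (4) gives $(\ell(1/m)^d/m)^{r/(2r+1)}$. Both are of larger order than (16). On an interval the exact rate is $m^{-r/(2r+1)}$, with no logarithm. On the square $[0,600]^2$ used for the blood glucose error grid in [6], it is $(\log m/(m\log\log m))^{r/(2r+1)}$.

**Remark 3.** The order of $\mathcal N_K$ does not determine the minimax rate. Let $X\subset\ell_2$ consist of the origin and of orthogonal vectors with squared norms $\vartheta_j=\exp(-j^{1/d}\log(j+1))$, and let $K$ be the inner product. The number of $j$ with $\vartheta_j\ge\lambda$ has order $\ell(\lambda)^d$, so (15) gives $\mathcal N_K\lesssim\ell^d$.

For small $\lambda$, give mass $\lambda/\vartheta_j$ to each vector with $\vartheta_j\ge\sqrt\lambda$, and put the remaining mass at the origin. Then $\lambda$ is an eigenvalue of $T_\nu$ whose multiplicity has order $\ell(\lambda)^d$. Thus $n_K\asymp\mathcal N_K\asymp\ell^d$. This kernel has the same order of $\mathcal N_K$ as the Gaussian kernel, but a strictly slower minimax rate.

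### 4.4. Regularization parameter choice

The choice in Corollary 7 involves $n_K$, which may be hard to compute. The eigenvalues $\hat\mu_j$ of $L_{\mathbf x}$ can be used instead. Let $\hat\lambda$ be the smallest $\lambda\in\{a,a/2,a/4,\dots\}$ such that

$$\frac{M^2}m\Big(\sum_{\hat\mu_j\ge\lambda}\frac1{\hat\mu_j}+\frac{c_\delta}\lambda\Big)\le R^2\phi(\lambda)^2.\tag{18}$$

If there is no such $\lambda$, the algorithm returns zero. Like the a priori choice in [6], this rule requires knowledge of the source condition.

**Proposition 12.** *Under the assumptions of Corollary 7, every truncated regularization satisfying (1) attains the upper bound in (14) with this rule.*

*Proof.* The parameter $\hat\lambda$ depends only on the inputs, so the conditional estimate (11) applies to it. By (18), $\|B\xi\|\le CR\phi(\hat\lambda)$ with confidence $1-\delta/2$.

If $R\phi(a)<2\varepsilon_m(\delta)$, then (8) shows that the error is at most $CR\phi(a)\le2C\varepsilon_m(\delta)$.

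Otherwise, (5) shows that the left-hand side of (18) is at most $3\varepsilon_m(\delta)^2$ at $\lambda_m$, while the right-hand side equals $4\varepsilon_m(\delta)^2$. By monotonicity, (18) holds on $[\lambda_m,a]$. Hence $\hat\lambda\le2\lambda_m$ and $R\phi(\hat\lambda)\le2^{p+1}\varepsilon_m(\delta)$.

The right-hand side of (9) is non-decreasing in $\lambda$. We may therefore apply (10) at the deterministic value $2\lambda_m$. This bounds the first term of (8) by $Cb\,\varepsilon_m(\delta)$ with confidence $1-\delta/2$. □

## References

[1] S. Agarwal, P. Niyogi, Generalization bounds for ranking algorithms via algorithmic stability, J. Mach. Learn. Res. 10 (2009) 441–474.

[2] C. Cortes, M. Mohri, A. Rastogi, Magnitude-preserving ranking algorithms, in: Proc. 24th International Conference on Machine Learning, 2007, pp. 169–176.

[3] H. Chen, The convergence rate of a regularized ranking algorithm, J. Approx. Theory 164 (2012) 1513–1519.

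[4] M. Xu, Q. Fang, S. Wang, Convergence analysis of an empirical eigenfunction-based ranking algorithm with truncated sparsity, Abstr. Appl. Anal. 2014 (2014) 197476.

[5] F. Bauer, S. Pereverzev, L. Rosasco, On regularization algorithms in learning theory, J. Complexity 23 (2007) 52–72.

[6] G. Kriukova, S. Pereverzyev, P. Tkachenko, On the convergence rate and some applications of regularized ranking algorithms, RICAM-Report 2014-21.

[7] Y. Zhao, J. Fan, L. Shi, Learning rates for regularized least squares ranking algorithm, Anal. Appl. 15 (2017) 815–836.

[8] Z.-C. Guo, T. Hu, L. Shi, Distributed spectral pairwise ranking algorithms, Inverse Problems 39 (2023) 025003.

[9] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[10] A. Rastogi, S. Sampath, Optimal rates for the regularized learning algorithms under general source condition, arXiv:1611.01900.

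[11] J. Lin, A. Rudi, L. Rosasco, V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, arXiv:1801.06720.

[12] G. Blanchard, N. Mücke, Kernel regression, minimax rates and effective dimensionality: beyond the regular case, arXiv:1611.03979.

[13] N. Gupta, S. Sivananthan, Revisiting general source condition in learning over a Hilbert space, arXiv:2503.20495.

[14] R. Takhanov, On the intrinsic dimensions of data in kernel learning, arXiv:2601.16139.

[15] D. Janz, A. Akhavan, A. B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450.

[16] L. Cavalier, Nonparametric statistical inverse problems, Inverse Problems 24 (2008) 034004.

[17] S. Smale, D.-X. Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. 26 (2007) 153–172.

[18] D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), no. 52.

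[19] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[20] J. Vybíral, Widths of embeddings in function spaces, J. Complexity 24 (2008) 545–570.

[21] I. Steinwart, A. Christmann, Support Vector Machines, Springer, New York, 2008.

[22] C. E. Rasmussen, C. K. I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

[23] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.
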